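# One-step ahead adaptive $D$-optimal design escapes from aliases on a continuous design space, but not on a grid

Claude

*Autonomous unpublished manuscript*

**Abstract** Existing convergence results for the one-step ahead adaptive $D$-optimal (adaptive Wynn) algorithm concern models in which every non-singular design identifies the parameters globally. We ask what the algorithm does in other models, where a wrong parameter value may be confirmed by its own optimal design. We consider normal regression, Bernoulli trials and other exponential families, and almost every true parameter value. Unless the information matrix at the true value degenerates, the maximum-likelihood estimator has finitely many accumulation points and every limit design is $D$-optimal for one of them. Two parameter values can remain confounded only if their response curves are tangent in every direction in which the optimal support points move. This gives strong consistency and asymptotic optimality for models with self-confirming values, without forced exploration. For one such model, least squares is inconsistent on every sufficiently fine uniform grid.

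**Key words:** adaptive Wynn algorithm, aliasing, consistency, $D$-optimal design, identifiability

# 1 Introduction: motivation and problem statement

Observations $Y_1,Y_2,\ldots$ are collected at design points $x_1,x_2,\ldots$ in a compact set $\mathcal X\subset\mathbb R^q$. Given the past, $Y_k$ has the density
$$\varphi(y|x_k,\bar\theta)=\exp\{y\,\eta(x_k,\bar\theta)-b[\eta(x_k,\bar\theta)]\}\tag{1}$$
with respect to a measure $\nu$ not concentrated at one point. The unknown $\bar\theta$ belongs to $\Theta\subset\mathbb R^p$. The case $b(t)=t^2/2$ is nonlinear regression with normal errors, where maximum likelihood is least squares. The case $b(t)=\log(1+e^t)$ gives Bernoulli trials.

The one-step ahead algorithm alternates estimation with one iteration of the method of Wynn (1970). Pronzato (2010) proved that it is consistent and asymptotically $D$-optimal when $\mathcal X$ is finite and the responses at *any* $p$ distinct points determine $\bar\theta$. Freise et al. (2021b) named this property saturated identifiability and extended the result to compact $\mathcal X$. Generalized linear models with a monotone link are treated by Freise et al. (2021a), and both classes are treated for a $p$-step algorithm by Freise et al. (2023). Li and Zhao (2024) allow other criteria on a finite $\mathcal X$, under structural assumptions modelled on generalized linear models. In all these works, keeping the design non-singular is enough for consistency. Other approaches change the procedure, by inserting non-adaptive points (Lai, 1994; Chaudhuri and Mykland, 1995) or by using a Bayes estimator (Hu, 1998).

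Many ordinary models lie outside these classes. Take $\eta(x,\theta)=\theta xe^{-\theta x}$. At the design point that is optimal for the wrong value $\theta\simeq10.74\,\bar\theta$, the responses for $\theta$ and $\bar\theta$ coincide. An experimenter who believes in this value therefore collects data that confirm it. Such self-confirmation is familiar in adaptive control (Borkar and Varaiya, 1979), and non-identifiable likelihoods are a recognized obstacle in adaptive phase estimation (Rodríguez-García et al., 2021). We ask whether the unmodified algorithm gets out of this situation.

The answer depends on the design space. On a grid, the algorithm stays at a wrong value with positive probability (Theorem 3). On an interval it escapes, for almost every $\bar\theta$ (Theorem 2). Heuristically, the $k$-th design point inherits fluctuations of order $k^{-1/2}$ from the estimator. The sum of their squares diverges, so the experiment eventually reveals the slope of the response as well as its value. A grid rounds these fluctuations away.

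Our results allow any $p$ and $q$, and optimal designs that are neither saturated nor unique. Compared with those of Pronzato (2010) and Freise et al. (2021b), they require the likelihood (1) and they leave out a Lebesgue-null set of values of $\bar\theta$.

Sect. 2 defines the algorithm and Sect. 3 describes its limit points. Sect. 4 compares continuous and finite design spaces, and Sect. 5 treats three models, including that of Box and Lucas (1959). All proofs of lemmas and theorems are deferred to the appendix.

# 2 The adaptive algorithm and its aliases

The following is assumed throughout.

$\mathbf H_\eta$: $\Theta$ is compact and convex with non-empty interior. The function $\eta$ is of class $C^3$ on a neighborhood of $\mathcal X\times\Theta$, with values in the interior of the natural parameter interval of (1).

For a probability measure $\xi$ on $\mathcal X$, put
$$\mathrm f_\theta(x)=\{b''[\eta(x,\theta)]\}^{1/2}\,\nabla_\theta\eta(x,\theta),\qquad \mathrm M(\xi,\theta)=\int \mathrm f_\theta\,\mathrm f_\theta^\top\,d\xi .$$
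Let $\xi_N$ be the empirical measure of $x_1,\ldots,x_N$, let $L_N(\theta)=\prod_{k\le N}\varphi(Y_k|x_k,\theta)$, and let $\hat\theta^N$ maximize $L_N$ on $\Theta$. The first $n_0$ design points are non-random and satisfy
$$\gamma=\min_{\theta\in\Theta}\lambda_{\min}[\mathrm M(\xi_{n_0},\theta)]>0 .$$
For $N\ge n_0$,
$$x_{N+1}\in\arg\max_{x\in\mathcal X}\ \mathrm f_{\hat\theta^N}^\top(x)\,\mathrm M^{-1}(\xi_N,\hat\theta^N)\,\mathrm f_{\hat\theta^N}(x).\tag{2}$$
Ties, here and in the definition of $\hat\theta^N$, are broken by any measurable rule. We write $P_\theta$ for the law of the experiment when the true value is $\theta$, and $d_N$ for the maximum in (2). Integrating the function in (2) with respect to $\xi_N$ and $\xi_{n_0}$ gives
$$d_N\ge p,\qquad \lambda_{\min}[\mathrm M(\xi_N,\hat\theta^N)]\ge\gamma/d_N.\tag{3}$$

All $D$-optimal designs for $\theta$ have the same information matrix $\mathrm M_*(\theta)$. By the theorem of Kiefer and Wolfowitz (1960), $\xi$ is $D$-optimal for $\theta$ exactly when $\max_x\mathrm f_\theta^\top(x)\mathrm M^{-1}(\xi,\theta)\mathrm f_\theta(x)=p$. Its support then lies in
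$$\mathcal S(\theta)=\{x\in\mathcal X:\ \mathrm f_\theta^\top(x)\mathrm M_*^{-1}(\theta)\mathrm f_\theta(x)=p\}.$$

A *limit design* is a weak limit of a subsequence of $(\xi_N)$, and $\mathcal A$ denotes the set of accumulation points of $(\hat\theta^N)$. We call $\theta'$ an *alias* of $\theta$ on $\xi$ if $\eta(x,\theta')=\eta(x,\theta)$ for all $x$ in the support of $\xi$. A value $\theta$ is *self-confirming* if $\bar\theta$ is an alias of $\theta$ on a design that is $D$-optimal for $\theta$. For parameter values, "almost every" refers to Lebesgue measure.

**Remark 1** *Saturated identifiability on $\Theta$ is impossible when $p,q\ge2$ and $\mathcal X$ has an interior point. Indeed, two of $p$ distinct points can then be exchanged by a continuous motion without collisions, as in Mairhuber (1956). The degree $\pm1$ of the injective map $\theta\mapsto(\eta(x^{(i)},\theta))_{i\le p}$ would be both preserved by this homotopy and reversed by the exchange.*

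# 3 Limit points without global identifiability

We say that the experiment *degenerates* if $\det\mathrm M(\xi_N,\bar\theta)\to0$. The following rank condition excludes this.

$\mathbf H_R$: If $\theta\in\Theta$ and $x^{(1)},\ldots,x^{(p)}\in\mathcal X$ satisfy $\eta(x^{(i)},\theta)=\eta(x^{(i)},\bar\theta)$ for all $i$, and the vectors $\mathrm f_\theta(x^{(i)})$ are linearly independent, then so are the vectors $\mathrm f_{\bar\theta}(x^{(i)})$.

This condition allows any number of aliases. It follows from either of the conditions $\mathrm H_{\mathcal X}$-(iii) and $\mathrm H_{\mathcal X}$-(iv) of Pronzato (2010). It also holds for almost every $\bar\theta$ when $\mathcal X$ is finite and $\eta$ is analytic, because an analytic determinant vanishes either identically or on a null set.

**Lemma 1** *If $\bar\theta$ satisfies $H_R$, the experiment degenerates with probability zero.*

Without global identifiability, $\hat\theta^N$ may jump between modes of the likelihood, and (2) then has no fixed criterion to increase. We construct a substitute by Bayesian embedding, a device that goes back to Doob (1949) and was used in adaptive control by Sternby (1977) and Kumar (1990). The prior appears only in the proofs.

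Replace $\eta$ by $\chi\eta+(1-\chi)\eta_0$, where $\eta_0$ is one of its values and $\chi(\theta)\in[0,1]$ is a smooth cut-off equal to one near $\Theta$. The model is then defined for all $\theta\in\mathbb R^p$, and the algorithm is unchanged. Draw the true value $\vartheta$ from the standard normal law $\Pi$ on $\mathbb R^p$, and let $\mathbb P$ be the joint law of $\vartheta$ and the data. By Fubini's theorem, a $\mathbb P$-almost sure statement holds $P_{\bar\theta}$-almost surely for almost every $\bar\theta$.

Let $\Pi_N$ be the law of $\vartheta$ given $\mathcal F_N=\sigma(Y_1,\ldots,Y_N)$, for $N\le\infty$. By martingale convergence, $\Pi_N\to\Pi_\infty$ weakly, almost surely. Define
$$U_N=N^{-p/2}\,\frac{L_N(\hat\theta^N)}{\int L_N\,d\Pi},\qquad B_N=\{\theta:\|\theta-\hat\theta^N\|\le N^{-1/2}\}.$$

**Lemma 2** *There is a constant $C$ such that, $\mathbb P$-almost surely, $U_N\le C\,\Pi_N(B_N)$ for all large $N$, $U_N$ converges to a limit $U_\infty$, and*
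$$\sum_N U_N\,\frac{\min(d_N-p,1)}{N}<\infty .$$

**Remark 2** *The ratio of the maximized likelihood to a mixture is the pointwise regret of universal coding, and the factor $N^{p/2}$ is familiar there (Shtarkov, 1987; Rissanen, 1996). Here we use the fact that, under (2), the inequality $d_N\ge p$ makes $U_N$ a bounded submartingale up to summable errors. In a linear normal model with unrestricted parameters and a flat prior, $U_N$ is proportional to $\det^{1/2}\mathrm M(\xi_N)$, the quantity used by Wynn (1970).*

**Theorem 1** *For almost every $\bar\theta\in\Theta$, with probability one, either the experiment degenerates or all of the following hold:*

*(i) $\mathcal A$ is finite;*

*(ii) every limit design is $D$-optimal for some $\theta^*\in\mathcal A$;*

*(iii) every $\theta^*\in\mathcal A$ is an alias of $\bar\theta$ on every limit design;*

*(iv) for every $\theta^*\in\mathcal A$, the matrix $\mathrm M(\xi,\theta^*)$ is non-singular for some limit design $\xi$.*

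Thus, in the non-degenerate case, every limit design is optimal for a self-confirming value. It remains to decide which of these values can persist.

# 4 Continuous versus finite design spaces

We need to describe how the optimal support moves with $\theta$.

$\mathbf H_{\mathcal S}$: There are countably many $C^1$ maps $z_j:V_j\to\mathcal X$, with $V_j\subset\Theta$ open, such that $\mathcal S(\theta)\subset\{z_j(\theta):V_j\ni\theta\}$ for almost every $\theta$.

When $\mathcal X$ is finite we take constant maps. The assumption also holds when $\eta$ is analytic, $\mathcal X$ and $\Theta$ are boxes, and $\mathcal S(\theta)$ is finite for almost every $\theta$. In that case $\{(\theta,x):x\in\mathcal S(\theta)\}$ is definable in the o-minimal structure $\mathbb R_{\rm an}$. Its decomposition into $C^1$ cells (van den Dries and Miller, 1996) provides finitely many definable maps $z_j$, with $z_j(\theta)\in\mathcal S(\theta)$.

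Fix a family $(z_j)$, and let $\xi$ be $D$-optimal for $\theta$. An alias $\theta'$ of $\theta$ on $\xi$ is called *tangent* if
$$\left[\frac{\partial z_j(\theta)}{\partial\theta^\top}\right]^\top\nabla_x\big[\eta(x,\theta')-\eta(x,\theta)\big]\Big|_{x=z_j(\theta)}=0\tag{4}$$
whenever $z_j(\theta)$ is in the support of $\xi$. On an interval, this says that the two curves have the same slope at each support point that moves with $\theta$. We replace saturated identifiability by the following.

$\mathbf H_T$: For almost every $\theta\in\Theta$, no $\theta'\in\Theta\setminus\{\theta\}$ is a tangent alias of $\theta$ on a design that is $D$-optimal for $\theta$.

Only optimal designs are involved. Moreover, one moving support point already makes a tangent alias the solution of more than $p$ equations in $p$ unknowns.

The next lemma is a version, for adaptive designs, of the principle of Le Cam (1953) that superefficiency is confined to null sets.

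**Lemma 3** *Let $V\subset\mathbb R^p$ be open, and let $G:\mathcal X\times V\to\mathbb R$ and $\nabla_\theta G$ be continuous. Then, $\mathbb P$-almost surely, if $\vartheta\in V$ and $\sum_kG^2(x_k,\vartheta)<\infty$, the gradient $\nabla_\theta G(x,\vartheta)$ vanishes on the support of every limit design.*

Combining it with the Hellinger argument of Kakutani (1948) gives the following.

**Lemma 4** *Assume $H_{\mathcal S}$. Given $\mathcal F_\infty$, let $\vartheta'$ be drawn from $\Pi_\infty$ independently of $\vartheta$. Almost surely, if $\vartheta,\vartheta'\in\Theta$ and $\xi$ is a limit design that is $D$-optimal for $\vartheta$ and has $\mathrm M(\xi,\vartheta')$ non-singular, then $\vartheta'$ is a tangent alias of $\vartheta$ on $\xi$.*

We can now state the main result.

**Theorem 2** *Assume $H_{\mathcal S}$ and $H_T$. For almost every $\bar\theta\in\Theta$, with probability one, either the experiment degenerates or*
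$$\hat\theta^N\to\bar\theta\quad\text{and}\quad\mathrm M(\xi_N,\bar\theta)\to\mathrm M_*(\bar\theta).\tag{5}$$
*In particular, the $D$-efficiency of $\xi_N$ tends to $0$ or to $1$. For almost every $\bar\theta$ that satisfies $H_R$, (5) holds almost surely and $\sqrt N(\hat\theta^N-\bar\theta)\overset{\rm d}{\to}\mathcal N(0,\mathrm M_*^{-1}(\bar\theta))$.*

When $\mathcal X$ is finite, no support point moves and every alias is tangent. Self-confirming values can then capture the algorithm.

**Theorem 3** *Consider normal regression on a finite $\mathcal X$. Let $\theta^\dagger$ be an interior point of $\Theta$ such that $\mathcal S(\theta^\dagger)$ has exactly $p$ elements and $\theta^\dagger$ has no alias in $\Theta$ other than itself on $\xi_{n_0}$. If $\bar\theta\in\Theta$ satisfies $\eta(x,\bar\theta)=\eta(x,\theta^\dagger)$ for all $x\in\mathcal S(\theta^\dagger)$, then $P_{\bar\theta}(\hat\theta^N\to\theta^\dagger)>0$.*

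**Remark 3** *Consider normal regression with $\eta$ analytic and $\mathcal X$ finite. Suppose that $\xi_{n_0}$ identifies every $\theta$ and that $\mathcal S(\theta)$ has $p$ elements for almost every $\theta$. Then $H_T$ is necessary and sufficient for strong consistency at almost every $\bar\theta$. Sufficiency follows from Theorem 2. If $H_T$ fails, then for some $p$-point set $\mathcal S$ the values $\theta^\dagger$ with $\mathcal S(\theta^\dagger)=\mathcal S$ and a non-trivial alias form a non-null set. The Lipschitz map $\theta\mapsto(\eta(x,\theta))_{x\in\mathcal S}$ is a local diffeomorphism at these values, so their image is non-null. Their non-trivial aliases have the same image and hence form a non-null set, on which Theorem 3 gives inconsistency.*

**Remark 4** *Theorem 2 gives no bound on the time needed to leave a self-confirming value. We do not know whether $H_R$ can be dispensed with, nor whether the exceptional null set is empty in the examples below.*

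# 5 Examples

The errors are normal in all three examples. When $\Theta$ and $\mathcal X$ are large enough, each model has non-trivial aliases on non-singular designs, so the earlier theorems on (2) do not apply.

**Example 1:** Unimodal link. Let $\eta(x,\theta)=g(\theta^\top x)$ with $g(u)=ue^{-u}$, let $\Theta$ be a box in $(0,\infty)^p$, and let $\mathcal X=[0,\bar x]^p$. On $[0,\infty)$, the function $\phi(u)=|ug'(u)|$ has a unique and non-degenerate global maximum, at $u^*=(3+\sqrt5)/2$. Assume that $\theta_j\bar x>u^*$ on $\Theta$ for all $j$.

Let $e_j$ be the coordinate vectors. The uniform design on the points $z_j(\theta)=(u^*/\theta_j)e_j$ has variance function
$$p\,[g'(\theta^\top x)]^2\sum_j(\theta_jx_j)^2\big/\phi^2(u^*)\le p,$$
with equality only at these points. It is therefore the $D$-optimal design, and $\mathrm H_{\mathcal S}$ holds. Condition $\mathrm H_R$ holds because $g'$ vanishes only at $u=1$ and the value $g(1)$ is taken nowhere else.

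The equation $g(u)=g(u^*)$ has a second root $u'\simeq0.2437$. Multiplying any subset of the coordinates of $\bar\theta$ by $u^*/u'\simeq10.74$ thus gives a self-confirming value, so there are up to $2^p-1$ wrong ones. A tangent alias $\theta'$ must also satisfy $\theta_j'\,g'(u^*\theta_j'/\theta_j)=\theta_j\,g'(u^*)<0$. Since $g'(u')>0$, this forces $\theta'=\theta$. Hence (5) holds almost surely for almost every $\bar\theta$.

Now take $p=1$ and replace $\mathcal X$ by the grid $h\mathbb Z\cap[0,\bar x]$. Let the initial design contain two distinct positive points, so that it identifies $\theta$. Fix *any* $\bar\theta\in\Theta$ such that $\bar\theta u^*/u'$ is interior to $\Theta$. Let $z$ be a grid point nearest to $z_0=u'/\bar\theta$, and define $\theta^\dagger>1/z$ by $g(\theta^\dagger z)=g(\bar\theta z)$. Linearizing this equation gives, as $h\to0$,
$$|z-u^*/\theta^\dagger|=[\rho+o(1)]\,|z-z_0|\le[\rho+o(1)]\,h/2,\qquad\rho=\phi(u')/\phi(u^*)\simeq0.47 .$$
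For all small $h$, the point $z$ is therefore the only maximizer of $\phi(\theta^\dagger x)$ on the grid, and Theorem 3 applies. With positive probability, the estimator converges to a value more than ten times too large.

**Example 2:** Damped oscillation. Let $\eta(x,\theta)=e^{-x}\cos(\theta_1x+\theta_2)$ on $\mathcal X=[0,\bar x]$. Let $\Theta$ be a box on which $\theta_1>0$ and $\theta_2$ ranges over an interval shorter than $2\pi$. With $u=\theta_1x+\theta_2$ we have $\mathrm f_\theta(x)=-e^{-x}\sin u\,(x,1)^\top$. Condition $\mathrm H_R$ holds because $\cos u$ determines $|\sin u|$.

For $\bar x\ge1$ and $\xi$ uniform on $[0,1]$, we have $\mathrm{tr}[\mathrm M(\xi,\theta)\mathrm M_*^{-1}(\theta)]\le2$. This bounds $\mathrm M_*^{-1}(\theta)$ uniformly in $\theta$ and $\bar x$. Since $\mathrm f_\theta(x)\to0$ as $x\to\infty$, the optimal variance function is less than 2 beyond some $x_0\ge1$ that does not depend on $\theta$ or $\bar x$. Take $\bar x>x_0$. This analytic function is then non-constant, so $\mathcal S(\theta)$ is finite and $\mathrm H_{\mathcal S}$ holds.

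We claim that, for almost every $\theta$, every optimal design has a moving support point. A non-null definable set contains a ball. So if the claim failed, a fixed set $\{z_1,\ldots,z_r\}$, $r\ge2$, would be the support of an optimal design for all $\theta$ in a ball. At least one of these points, say $z_1$, is interior to $\mathcal X$.

The variance function has the form $e^{-2x}\sin^2(u)\,Q(x)$ with $Q$ quadratic. With $u_i=\theta_1z_i+\theta_2$, optimality gives
$$Q(z_i)=2e^{2z_i}/\sin^2u_i,\qquad 2\theta_1\cot u_1=2-Q'(z_1)/Q(z_1).$$
If $r=2$, the ratio $Q'(z_1)/Q(z_1)$ equals $2/(z_1-z_2)$. If $r\ge3$, Lagrange interpolation writes it as $\sum_{i\le3}c_i\sin^2u_1/\sin^2u_i$ with constant $c_i$. Fix $\theta_1$ such that $\theta_1(z_i-z_1)\notin\pi\mathbb Z$ for $i\ne1$. Both sides of the last displayed identity are meromorphic in $\theta_2$, and only the left side has a pole where $\sin u_1=0$. This contradiction proves the claim.

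At a moving support point, a tangent alias satisfies $\cos u'=\cos u$ and $\theta_1'\sin u'=\theta_1\sin u\ne0$, where $u'=\theta_1'x+\theta_2'$. This gives $\theta_1'=\theta_1$ and then $\theta_2'=\theta_2$. Thus (5) holds almost surely for almost every $\bar\theta$, however wide the range of frequencies.

**Example 3:** Intermediate product (Box and Lucas, 1959). Let
$$\eta(x,\theta)=\frac{\theta_1}{\theta_1-\theta_2}\big(e^{-\theta_2x}-e^{-\theta_1x}\big),$$
extended by continuity to $\theta_1=\theta_2$, with $\Theta$ a box in $(0,\infty)^2$. Two such curves can cross at two positive times. Indeed, if $\theta_1>\theta_1'>\theta_2'>\theta_2$ and $\theta_2'$ is close to $\theta_2$, their difference takes the signs $+,-,+$.

Choose $\mathcal X=[0,\bar x]$ as in Example 2. Then $\mathrm H_{\mathcal S}$ holds, and the optimal designs are also optimal on $[0,\infty)$. Scale invariance gives $\mathcal S(\lambda\theta)=\mathcal S(\theta)/\lambda$, and $0\notin\mathcal S(\theta)$, so every support point moves.

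For a tangent alias, the difference of the two curves has a zero at the origin and at least two double zeros. A non-zero exponential polynomial of order four with real exponents has at most three real zeros, counted with multiplicity. The curves therefore coincide. Since $\theta_1=\partial_x\eta(0,\theta)$ and $1/\theta_2=\int_0^\infty\eta\,dx$, condition $\mathrm H_T$ holds. Condition $\mathrm H_R$ is checked at the end of the appendix. Again (5) holds almost surely for almost every $\bar\theta$.

# Appendix: proofs

*Preliminaries.* The letters $c$ and $C$ denote positive non-random constants independent of $N$. Put
$$v_N=\mathrm M^{-1}(\xi_N,\hat\theta^N)\,\mathrm f_{\hat\theta^N}(x_{N+1})/d_N .$$
By the Cauchy–Schwarz inequality, $|v_N^\top\mathrm f_{\hat\theta^N}(x)|\le1$ on $\mathcal X$. Hence
$$\|v_N\|^2\le1/\gamma,\qquad v_N^\top\mathrm f_{\hat\theta^N}(x_{N+1})=1,\qquad v_N^\top\mathrm M(\xi_N,\hat\theta^N)v_N=1/d_N.\tag{6}$$

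Let $l_N=\log L_N$ and $T_N=1+N^{-1}\sum_{k\le N}|Y_k|$. The values of $\eta$ lie in a compact subset of the interior of the natural parameter interval, so the $|Y_k|$ have a uniformly bounded conditional exponential moment. By Markov's inequality, there is $t_0$ such that $P_\theta(T_N>t_0-1)\le e^{-N}$ for all $\theta$ and $N$. The event $\Gamma_N=\{T_N\le t_0\}$ thus occurs for all large $N$, almost surely. On $\Gamma_N$, the derivatives of $l_N$ of orders one to three are bounded by $CN$ on $\mathbb R^p$.

We have
$$\nabla^2l_N(\theta)=-N\mathrm M(\xi_N,\theta)+R_N(\theta),\qquad R_N(\theta)=\sum_{k\le N}\varepsilon_k(\theta)\nabla_\theta^2\eta(x_k,\theta),\tag{7}$$
where $\varepsilon_k(\theta)=Y_k-b'[\eta(x_k,\theta)]$. On $\Gamma_N$, the function $R_N$ is $CN$-Lipschitz. Under $P_\theta$, $R_N(\theta)$ is a martingale with second moment at most $CN$.

With $P_\theta$-probability one,
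$$\frac1N\sum_{k\le N}\varepsilon_k(\theta)h(x_k)\to0\quad\text{uniformly for $h$ in any compact subset of }C(\mathcal X).\tag{8}$$
Indeed, the martingale strong law applies to a countable dense set of functions $h$, and these linear functionals of $h$ have bounded norms. Under $P_{\bar\theta}$, with $\bar\theta\in\Theta$, (8) has two consequences along any subsequence on which $\xi_N\to\xi$.

(A) If also $\hat\theta^N\to\theta^*$, then $\theta^*$ is an alias of $\bar\theta$ on $\xi$. This is because $[l_N(\hat\theta^N)-l_N(\bar\theta)]/N$ is non-negative and tends to minus the $\xi$-average of the Kullback–Leibler divergence.

(B) The matrix $-\nabla^2l_N(\theta)/N$ converges locally uniformly to a continuous function of $\theta$. The limit equals $\mathrm M(\xi,\theta)$ at every alias $\theta$ of $\bar\theta$ on $\xi$.

Finally, if a function $l$ satisfies $\nabla^2l\succeq-A$ on the segment $[\theta-h,\theta+h]$, the arithmetic–geometric mean inequality gives
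$$e^{l(\theta+h)}+e^{l(\theta-h)}\ge2\,e^{l(\theta)-h^\top Ah/2}.\tag{9}$$

*Proof of Lemma 1.* Partition $\Theta\times\{v:\|v\|^2\le1/\gamma\}$ into $K$ sets, on each of which $v^\top\mathrm f_\theta(x)$ varies by at most $1/2$ for every $x$. One of them contains $(\hat\theta^k,v_k)$ for a set of indices of upper density at least $1/K$. Infinitely many of these indices $N$ are preceded by at least $N/(2K)$ others, and each such predecessor $k$ satisfies $v_N^\top\mathrm f_{\hat\theta^N}(x_{k+1})\ge1/2$. By (6), $d_N\le8K$ for these $N$.

Extract from them a subsequence with $(\hat\theta^N,\xi_N)\to(\theta^*,\xi)$. By (3), $\mathrm M(\xi,\theta^*)$ is non-singular, so $\xi$ has $p$ support points at which the vectors $\mathrm f_{\theta^*}$ are independent. By (A) and $\mathrm H_R$, $\mathrm M(\xi,\bar\theta)$ is non-singular. ■

*Proof of Lemma 2.* Replace $U_N$ by $U_N\mathbf 1_{\Gamma_N}$, which almost surely changes only finitely many terms. On $\Gamma_N$, (9) gives $\int_{B_N}L_N\,d\Pi\ge cN^{-p/2}L_N(\hat\theta^N)$. Thus
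$$U_N\le C\,\mathbf 1_{\Gamma_N}\Pi_N(B_N)\le C.\tag{10}$$
The predictive density of $Y_{N+1}$ is $\int L_{N+1}d\Pi/\int L_Nd\Pi$, so
$$\mathbb E[U_{N+1}|\mathcal F_N]=\frac{(N+1)^{-p/2}}{\int L_N\,d\Pi}\int\mathbf 1_{\Gamma_{N+1}}\max_{\theta\in\Theta}\big[L_N(\theta)\varphi(y|x_{N+1},\theta)\big]\,\nu(dy).\tag{11}$$

Let $\zeta$ denote $y$ standardized to mean zero and variance one under $\varphi(\cdot|x_{N+1},\hat\theta^N)$. Its eighth moment is bounded, and the score of this density at $\hat\theta^N$ is $\zeta\,\mathrm f_{\hat\theta^N}(x_{N+1})$. We take $N$ large, suppose that $T_N\le t_0-1$, and restrict the integral in (11) to $|\zeta|\le N^{1/4}$, where $\Gamma_{N+1}$ holds. Choosing $\theta=\hat\theta^N$ in the maximum gives
$$\mathbb E[U_{N+1}|\mathcal F_N]\ge U_N(1-C/N).$$

A better choice is available on the event
$$A_N=\{B_N\subset\Theta,\ \|R_N(\hat\theta^N)\|\le N^{3/4}\},$$
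on which $\nabla l_N(\hat\theta^N)=0$. Put $s_N=\min(d_N,p+1)$ and take $\theta=\hat\theta^N+s_N\zeta v_N/N$, which belongs to $B_N$. By (6), (7) and Taylor's formula, $\log[L_N(\theta)\varphi(y|x_{N+1},\theta)]$ exceeds its value at $\hat\theta^N$ by at least
$$\zeta^2\left[\frac{s_N}N-\frac{s_N^2}{2Nd_N}-CN^{-5/4}\right]\ge\zeta^2\left[\frac{s_N}{2N}-CN^{-5/4}\right].$$
Now use $e^a\ge1+a$, integrate, and note that $(1+1/N)^{-p/2}\ge1-p/(2N)$. Collecting all cases, we obtain
$$\mathbb E[U_{N+1}|\mathcal F_N]\ge U_N+U_N\frac{s_N-p}{2N}-C\left[N^{-5/4}+\frac{U_N\mathbf 1_{A_N^c}}N+\mathbf 1_{\{T_N>t_0-1\}}\right].\tag{12}$$

By (10),
$$\mathbb E[U_N\mathbf 1_{A_N^c}]\le C\,\mathbb P(\Gamma_N\cap A_N^c\cap\{\vartheta\in B_N\}).$$
On this event, either $\vartheta$ is within $2N^{-1/2}$ of the boundary of $\Theta$, or $\|R_N(\vartheta)\|>N^{3/4}-CN^{1/2}$. Both have probability $O(N^{-1/2})$, by convexity of $\Theta$ and by Chebyshev's inequality respectively. The bracket in (12) therefore has summable expectations.

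By the theorem of Robbins and Siegmund (1971), if non-negative adapted sequences satisfy $\mathbb E[Z_{N+1}|\mathcal F_N]\le Z_N-a_N+r_N$ with $\sum r_N<\infty$ almost surely, then $Z_N$ converges and $\sum a_N<\infty$ almost surely. Applying this to $Z_N=C-U_N$ completes the proof. ■

*Proof of Theorem 1.* We work under $\mathbb P$, with $\bar\theta=\vartheta$ interior to $\Theta$. Almost surely, $\bar\theta$ belongs to the support of $\Pi_\infty$.

Suppose that the experiment does not degenerate. Along a subsequence, $\xi_N\to\xi$ with $\mathrm M(\xi,\bar\theta)$ non-singular. By (B), for large $N$ in this subsequence, $\nabla^2l_N\preceq-\alpha N\mathrm I$ on some open ball $B\subset\Theta$ centered at $\bar\theta$, with $\alpha>0$. Hence
$$\int_BL_N\,d\Pi\le C(\alpha N)^{-p/2}L_N(\hat\theta^N),$$
and so $U_\infty\ge c\,\alpha^{p/2}\,\Pi_\infty(B)>0$.

(i) By Lemma 2 and weak convergence, every closed ball centered at $\theta^*\in\mathcal A$ has $\Pi_\infty$-mass at least $U_\infty/C$. Therefore
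$$\Pi_\infty(\{\theta^*\})\ge U_\infty/C\quad\text{for all }\theta^*\in\mathcal A,\tag{13}$$
and $\mathcal A$ is finite.

(ii) Since $U_\infty>0$, the series $\sum\min(d_N-p,1)/N$ converges. We can thus associate with each $N$ an integer $N'\ge N$ such that $N'/N\to1$ and $d_{N'}\to p$. If $\xi_N\to\xi$ along a subsequence, then also $\xi_{N'}\to\xi$, and we may suppose that $\hat\theta^{N'}\to\theta^*\in\mathcal A$. By (3) we can pass to the limit in the definition of $d_{N'}$. The maximum variance of $\xi$ at $\theta^*$ is then $p$, so $\xi$ is $D$-optimal for $\theta^*$.

(iii) Property (8) holds almost surely at $\theta=\vartheta$. Almost surely it therefore holds at $\Pi_\infty$-almost every $\theta$, and in particular at every atom $\theta^*$. Subtract its versions at $\theta^*$ and $\bar\theta$, with $h=b'[\eta(\cdot,\theta^*)]-b'[\eta(\cdot,\bar\theta)]$. This gives $\int h^2d\xi_N\to0$, and $b'$ is injective.

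(iv) Take a subsequence with $(\hat\theta^N,\xi_N)\to(\theta^*,\xi)$. Integrate (9) over the ball of radius $rN^{-1/2}$ centered at $\hat\theta^N$, using (A) and (B). Letting $N\to\infty$ and then $r\to\infty$ gives
$$1/U_\infty\ge c\int_{\mathbb R^p}\exp[-u^\top\mathrm M(\xi,\theta^*)u/2]\,du .$$
The integral is finite, so $\mathrm M(\xi,\theta^*)$ is non-singular. ■

*Proof of Lemma 3.* Fix a relatively open set $O\subset\mathcal X$, a box $Q\subset V$, an index $i$ and a number $a>0$ such that $|\partial G/\partial\theta_i|\ge a$ on $O\times Q$. It is enough to show that
$$E=\Big\{\vartheta\in Q,\ \sum_kG^2(x_k,\vartheta)<\infty,\ \limsup_N\xi_N(O)>a\Big\}$$
has probability zero, since countably many such events cover the failure of the conclusion.

For $\epsilon>0$, define the $\mathcal F_N$-measurable random set
$$W_N=\Big\{\theta\in Q:\sum_{aN/2<k\le N}G^2(x_k,\theta)\le\epsilon^2\Big\}.$$
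Suppose that $\xi_N(O)>a$ and that $\Gamma_N$ occurs. At least $aN/2$ indices in this sum have $x_k\in O$. If two points of $W_N$ differ only in coordinate $i$, by an amount $h$, the mean value theorem and the triangle inequality give $a|h|(aN/2)^{1/2}\le2\epsilon$.

On the other hand, consider the density under $\Pi_N$ of $\theta_i$ given the other coordinates. Its logarithm has second derivative at least $-CN$. Integrating (9) over $|h|\le N^{-1/2}$ shows that this density is at most $C\sqrt N$. Hence $\Pi_N(W_N)\le C\epsilon$, with $C$ independent of $\epsilon$.

Let $\tau_n$ be the first $N\ge n$ at which $\xi_N(O)>a$ and $\Gamma_N$ occurs. This is a stopping time, so
$$\mathbb P(\tau_n<\infty,\ \vartheta\in W_{\tau_n})\le C\epsilon .$$
Almost surely on $E$, this event occurs for all large $n$. Fatou's lemma gives $\mathbb P(E)\le C\epsilon$, and $\epsilon$ is arbitrary. ■

*Proof of Lemma 4.* The pair formed by $\vartheta'$ and the data also has law $\mathbb P$. So (8) holds at both $\vartheta$ and $\vartheta'$, and as in part (iii) above they are aliases on every limit design. We may suppose that both are interior to $\Theta$ and that the inclusion in $\mathrm H_{\mathcal S}$ holds at $\vartheta$.

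We first reduce the problem to countably many relations between $\vartheta$ and $\vartheta'$. In the situation of the lemma, $\xi$ has support points $z_{j_1}(\vartheta),\ldots,z_{j_p}(\vartheta)$ at which the gradients $\nabla_\theta\eta(\cdot,\vartheta')$ are independent. Thus $(\vartheta,\vartheta')$ solves the system
$$\eta[z_{j_i}(\theta),\theta']=\eta[z_{j_i}(\theta),\theta],\qquad i=1,\ldots,p,$$
with an invertible Jacobian with respect to $\theta'$. By the implicit function theorem, all such solutions of all such systems lie on countably many graphs $\theta'=\psi(\theta)$ of $C^1$ maps.

The critical values of each $\psi$ form a null set by Sard's theorem, and $\vartheta'$ has a density. After subdividing the domains, it therefore suffices to work on the event $\{\vartheta\in V,\ \vartheta'=\psi(\vartheta)\}$ for one fixed diffeomorphism $\psi:V\to\psi(V)$. Put
$$G(x,\theta)=\eta[x,\psi(\theta)]-\eta(x,\theta).$$

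The Hellinger affinity of two densities (1) with natural parameters $t,t'$ in the range of $\eta$ is
$$\exp\{b[(t+t')/2]-[b(t)+b(t')]/2\}\le e^{-c(t-t')^2}.$$
Consequently, for fixed $\theta\in V$,
$$\{L_N[\psi(\theta)]/L_N(\theta)\}^{1/2}\exp\Big\{c\sum_{k\le N}G^2(x_k,\theta)\Big\}$$
is a non-negative $P_\theta$-supermartingale. It is thus almost surely bounded in $N$ at $\theta=\vartheta$. The same argument applies to $\psi^{-1}$ and $\vartheta'$. On our event, the likelihood ratios cancel when the two bounded sequences are multiplied, which leaves
$$\sum_kG^2(x_k,\vartheta)<\infty .$$
By Lemma 3, $\nabla_\theta G(x,\vartheta)=0$ on the support of $\xi$.

Finally, each function $g_j(\theta)=G[z_j(\theta),\theta]$ is $C^1$ on $V\cap V_j$, so the set $\{g_j=0,\ \nabla g_j\ne0\}$ is null and almost surely does not contain $\vartheta$. If $z_j(\vartheta)$ is in the support of $\xi$, then $g_j(\vartheta)=0$, and hence
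$$0=\nabla g_j(\vartheta)=[\partial z_j/\partial\theta^\top]^\top\nabla_xG+\nabla_\theta G=[\partial z_j/\partial\theta^\top]^\top\nabla_xG$$
at $(z_j(\vartheta),\vartheta)$. This is (4). ■

*Proof of Theorem 2.* Work under $\mathbb P$ with $\bar\theta=\vartheta\in\Theta$, and suppose that the experiment does not degenerate. Almost surely, the assertion of Lemma 4 holds for $\Pi_\infty\otimes\Pi_\infty$-almost every pair. By (13), it then holds for both $(\theta^*,\bar\theta)$ and $(\bar\theta,\theta^*)$, for every $\theta^*\in\mathcal A$. Also, $\Pi_\infty$ almost surely gives no mass to the exceptional set in $\mathrm H_T$, so neither $\bar\theta$ nor any point of $\mathcal A$ lies in that set.

Let $\xi$ be a limit design with $\mathrm M(\xi,\bar\theta)$ non-singular. By Theorem 1(ii), it is $D$-optimal for some $\theta^*\in\mathcal A$. Then $\bar\theta$ is a tangent alias of $\theta^*$ on $\xi$, and $\mathrm H_T$ gives $\theta^*=\bar\theta$. The only possible accumulation points of $\det\mathrm M(\xi_N,\bar\theta)$ are therefore $0$ and $\det\mathrm M_*(\bar\theta)$. The increments of this sequence tend to zero, so it converges, and its limit is not $0$. Hence every limit design is $D$-optimal for $\bar\theta$, and $\mathrm M(\xi_N,\bar\theta)\to\mathrm M_*(\bar\theta)$.

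Now let $\theta^*$ be any point of $\mathcal A$. By Theorem 1(iv) and Lemma 4, it is a tangent alias of $\bar\theta$ on a $D$-optimal design for $\bar\theta$. Hence $\theta^*=\bar\theta$, which proves (5).

Under $\mathrm H_R$, Lemma 1 excludes degeneracy. The martingale $\nabla l_N(\bar\theta)$ has increments with bounded conditional fourth moments, and its predictable covariance is $N\mathrm M(\xi_N,\bar\theta)$. The martingale central limit theorem gives $N^{-1/2}\nabla l_N(\bar\theta)\overset{\rm d}{\to}\mathcal N(0,\mathrm M_*(\bar\theta))$. By (B), $-\nabla^2l_N/N\to\mathrm M_*(\bar\theta)$ uniformly on the segment $[\bar\theta,\hat\theta^N]$. Since $\nabla l_N(\hat\theta^N)=0$ for large $N$, asymptotic normality follows. ■

*Proof of Theorem 3.* Write $\mathcal S=\mathcal S(\theta^\dagger)$. The unique optimal design for $\theta^\dagger$ is uniform on $\mathcal S$, and $\theta\mapsto(\eta(x,\theta))_{x\in\mathcal S}$ is a diffeomorphism near $\theta^\dagger$. We first prove a uniform version of Lemma 3 of Pronzato (2010):

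(C) There is $n_1\ge n_0$ such that, for all small $\beta>0$, the following holds. If $N\ge n_1$ and $\|\hat\theta^k-\theta^\dagger\|\le\beta$ for $n_0\le k\le N$, then $x_{N+1}\in\mathcal S$ and each point of $\mathcal S$ has $\xi_N$-mass at least $1/(2p)$.

Let $d_k^\dagger$ be the maximum of the variance function of $\xi_k$ at $\theta^\dagger$, and let $w_k$ be its value at $x_{k+1}$. Apply the inequality $(v^\top\mathrm f)^2\le(v^\top\mathrm Mv)(\mathrm f^\top\mathrm M^{-1}\mathrm f)$ at $\theta^\dagger$ with $v=v_k$. By (6), it gives $1/w_k\le1/d_k+C\beta$. Exchanging the roles of $\hat\theta^k$ and $\theta^\dagger$ gives $1/d_k\le1/d_k^\dagger+C\beta$.

Put $\Delta_k=\log\det\mathrm M_*(\theta^\dagger)-\log\det\mathrm M(\xi_k,\theta^\dagger)$. By concavity $\Delta_k\le d_k^\dagger-p$, and
$$\Delta_{k+1}-\Delta_k=p\log(1+1/k)-\log(1+w_k/k)\le p/k.$$
Fix $\epsilon>0$. For small $\beta$, the inequality $\Delta_k\ge\epsilon$ implies $w_k\ge p+\epsilon/2$, and hence $\Delta_{k+1}-\Delta_k\le-\epsilon/(4k)$ once $k$ is large. So $\Delta_N\le2\epsilon$ for $N\ge n_1(\epsilon)$, with $n_1(\epsilon)$ independent of the sequence $(\hat\theta^k)$. For small $\epsilon$ and $\beta$, $\xi_N$ is then close to the optimal design and $\mathrm M(\xi_N,\hat\theta^N)$ is close to $\mathrm M_*(\theta^\dagger)$. Since $\mathcal X$ is finite, (C) follows.

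Without changing the law of the experiment, we may draw the errors after time $n_1$ from independent i.i.d. normal sequences, one for each design point. For $\delta>0$, consider the event on which

- $|Y_k-\eta(x_k,\theta^\dagger)|\le\delta$ for all $k\le n_1$, and
- all running means of the $p$ sequences attached to $\mathcal S$ lie in $[-\delta,\delta]$.

These two requirements are independent. The first has positive probability because the normal density is positive. So has the second, by the strong law after forcing finitely many initial terms to be small.

On this event, suppose that $x_k\in\mathcal S$ for $n_1<k\le N$. The responses for $\bar\theta$ and $\theta^\dagger$ agree on $\mathcal S$. Hence some $\tilde\theta$ within $C\delta$ of $\theta^\dagger$ fits exactly the mean of these observations at each visited point, and so minimizes their sum of squares. For $N\le n_1$, take $\tilde\theta=\theta^\dagger$. Comparing $\hat\theta^N$ with $\tilde\theta$ gives
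$$\sum_{k\le n_0}[Y_k-\eta(x_k,\hat\theta^N)]^2\le\sum_{k\le\min(N,n_1)}[Y_k-\eta(x_k,\tilde\theta)]^2\le Cn_1\delta^2.$$
Since $\xi_{n_0}$ identifies $\theta^\dagger$ and $\Theta$ is compact, a small enough $\delta$, independent of $N$, ensures $\|\hat\theta^N-\theta^\dagger\|\le\beta$. By (C) and induction, this holds for all $N\ge n_0$.

By (A) and (C), every accumulation point agrees with $\theta^\dagger$ on $\mathcal S$. It lies within $\beta$ of $\theta^\dagger$, and therefore equals $\theta^\dagger$ when $\beta$ is small. ■

*Verification of $H_R$ in Example 3.* Fix $0<z_1<z_2$. It suffices to show that a critical point of $\theta\mapsto(\eta(z_1,\theta),\eta(z_2,\theta))$ is the only preimage of its image.

Put $s=\theta_1-\theta_2$ and $K(t)=\log[(e^t-1)/t]$, and define $P(s),Q(s)$ by $K(sz_i)=P(s)z_i-Q(s)$ for $i=1,2$. Then
$$\log[\eta(z_i,\theta)/z_i]=\log\theta_1-Q(s)-[\theta_1-P(s)]z_i .$$
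The two responses are thus equivalent to the pair $\alpha=\theta_1-P(s)$, $\beta=\theta_1e^{-Q(s)}$. Their preimages correspond to roots of $F(s)=\alpha$, where $F=\beta e^Q-P$, and a preimage is critical exactly when $F'(s)=0$.

The function $\kappa(t)=K'(t)=1/(1-e^{-t})-1/t$ is a shifted and rescaled Langevin function. It is increasing, it is concave for $t\ge0$, it has $\kappa(0)=1/2$, and it satisfies
$$t\kappa'=1-2\kappa+t\kappa(1-\kappa).\tag{14}$$
Also, $t\kappa(t)$ has slope in $(0,1)$. It follows that $0<P'<1$ and that $Q'(s)$ has the sign of $s$. We show that $e^QQ'/P'$ is strictly increasing for $s>0$. A critical point of $F$ is then its strict global minimum, as required.

Let $u=sz_1$ and $v=sz_2$, and let $n+kt$ be the secant of $\kappa$ through $t=u,v$. Put $a=P'=\kappa(v)+ku$ and $m=sQ'=kuv$. Taking divided differences in (14) gives
$$sQ''/Q'=m-2+a(1-a)/k,\qquad sP''=(1-2a)(1-m)+a(1-a)(u+v).$$
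Therefore
$$s\,\frac{d}{ds}\log\frac{e^QQ'}{P'}=\frac{1-a}{a}\left[\frac{an}{k}-\frac{1-m}{1-a}\right].$$

Write $\kappa=\kappa(v)$. Concavity gives $n\ge1/2$ and $k\le(2\kappa-1)/(2v)$, so $an/k\ge v\kappa/(2\kappa-1)$. The function $e^{-K(t)}=1-t+t\kappa(t)$ is convex and decreasing. Its secant through $u,v$ vanishes at $(1-m)/(1-a)$, and its tangent at $v$ vanishes at $v+1/\kappa$. Hence $(1-m)/(1-a)\le v+1/\kappa$. By (14), the bracket above is at least
$$\frac{v\kappa}{2\kappa-1}-v-\frac1\kappa=\frac{v\kappa'(v)}{\kappa(2\kappa-1)}>0.\qquad■$$

# References

Borkar, V., Varaiya, P., 1979. Adaptive control of Markov chains, I: finite parameter set. IEEE Transactions on Automatic Control 24, 953–957.

Box, G., Lucas, H., 1959. Design of experiments in non-linear situations. Biometrika 46, 77–90.

Chaudhuri, P., Mykland, P., 1995. On efficient designing of nonlinear experiments. Statistica Sinica 5, 421–440.

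Doob, J., 1949. Application of the theory of martingales. In: Le Calcul des Probabilités et ses Applications. CNRS, Paris, pp. 23–27.

Freise, F., Gaffke, N., Schwabe, R., 2021a. The adaptive Wynn algorithm in generalized linear models with univariate response. Annals of Statistics 49, 702–722.

Freise, F., Gaffke, N., Schwabe, R., 2021b. Convergence of least squares estimators in the adaptive Wynn algorithm for some classes of nonlinear regression models. Metrika 84, 851–874.

Freise, F., Gaffke, N., Schwabe, R., 2023. A $p$-step-ahead sequential adaptive algorithm for D-optimal nonlinear regression design. arXiv:2307.02086.

Hu, I., 1998. On sequential designs in nonlinear problems. Biometrika 85, 496–503.

Kakutani, S., 1948. On equivalence of infinite product measures. Annals of Mathematics 49, 214–224.

Kiefer, J., Wolfowitz, J., 1960. The equivalence of two extremum problems. Canadian Journal of Mathematics 12, 363–366.

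Kumar, P., 1990. Convergence of adaptive control schemes using least-squares parameter estimates. IEEE Transactions on Automatic Control 35, 416–424.

Lai, T., 1994. Asymptotic properties of nonlinear least squares estimates in stochastic regression models. Annals of Statistics 22, 1917–1930.

Le Cam, L., 1953. On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. University of California Publications in Statistics 1, 277–330.

Li, X., Zhao, H., 2024. Globally-optimal greedy experiment selection for active sequential estimation. arXiv:2402.08602.

Mairhuber, J., 1956. On Haar's theorem concerning Chebychev approximation problems having unique solutions. Proceedings of the American Mathematical Society 7, 609–615.

Pronzato, L., 2010. One-step ahead adaptive $D$-optimal design on a finite design space is asymptotically optimal. Metrika 71, 219–238.

Rissanen, J., 1996. Fisher information and stochastic complexity. IEEE Transactions on Information Theory 42, 40–47.

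Robbins, H., Siegmund, D., 1971. A convergence theorem for non negative almost supermartingales and some applications. In: Optimizing Methods in Statistics. Academic Press, New York, pp. 233–257.

Rodríguez-García, M., Pérez Castillo, I., Barberis-Blostein, P., 2021. Efficient qubit phase estimation using adaptive measurements. Quantum 5, 467.

Shtarkov, Y., 1987. Universal sequential coding of single messages. Problems of Information Transmission 23, 175–186.

Sternby, J., 1977. On consistency for the method of least squares using martingale theory. IEEE Transactions on Automatic Control 22, 346–352.

van den Dries, L., Miller, C., 1996. Geometric categories and o-minimal structures. Duke Mathematical Journal 84, 497–540.

Wynn, H., 1970. The sequential generation of $D$-optimum experimental designs. Annals of Mathematical Statistics 41, 1655–1664.
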